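# From Density to Rates of Approximation for Translates and Dilates of a Hölder Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be locally $C^\alpha$ on $\mathbb R^d$, $\alpha>0$, and suppose that its translates and coordinatewise dilates span a dense subspace of $C(\mathbb R^d)$. We show that this forces an algebraic rate of uniform $n$-term approximation of $C^r$ functions on a cube. Let $0<r<d/2+\alpha$. If the local $C^\alpha$ norms of $f$ grow at most polynomially, the error is $O(n^{-r/d})$, and this order is exact for some such $f$. With no growth condition the error is $O(n^{-r/(3d-1)})$. The constants depend on $f$ only through $\alpha$ and the order of growth. Similar estimates hold within the closed span when it is a proper subspace, but no general rate exists if only scalar dilations are allowed. For sigma-pi and radial networks with locally $C^\alpha$ units, the known density criteria imply the order $n^{-r/d}$ for the same $r$, with no growth condition.

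## 1. Introduction

Suppose that $\sigma$ is a Lipschitz function, and that all we know about it is that

$$\operatorname{span}\Big\{\sigma\Big(\rho\prod_{i=1}^d(x_i-b_i)\Big):\rho,b_1,\dots,b_d\in\mathbb R\Big\}$$

is dense in $C(\mathbb R^d)$. How many terms are needed to approximate a Lipschitz function on a cube to within $\varepsilon$? The density problem for these *sigma-pi networks* was posed by Lenze and solved by Pinkus [14], who determined all $f\in C(\mathbb R^d)$ whose translates and coordinatewise dilates have dense span. His proof uses duality and smoothing, and gives no bound on the number of terms.

One might expect that no bound exists, since $f$ may be nowhere smooth and may satisfy the density criterion by an arbitrarily small margin. We prove that for locally Hölder $f$ the criterion itself implies an algebraic rate, with a constant that does not depend on the margin. If the Hölder norms of $f$ grow polynomially, the rate is the classical one over a range of smoothness of the target. The answer to the question above is $O(\varepsilon^{-d})$.

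## 2. Preliminaries and History

For $a,x\in\mathbb R^d$ write $ax=(a_1x_1,\dots,a_dx_d)$. A *TDI-subspace* is a subspace of $C(\mathbb R^d)$ that is closed under locally uniform convergence and invariant under all substitutions $x\mapsto ax-b$. The smallest one containing $f$ is denoted by $\mathcal M_f$. For $k\in(\mathbb Z_+\cup\{\infty\})^d$, let $\mathcal A_k$ be the closed span of the monomials $x^j$ with $j\le k$. Derivatives $D^j$ are taken in the sense of distributions.

**Theorem 1** (Pinkus [14, Theorems 3 and 5, Corollary 4]). *Let $f\in C(\mathbb R^d)$.*

(a) *$\mathcal M_f=C(\mathbb R^d)$ if and only if $D^jf\ne0$ for all $j\in\mathbb Z_+^d$.*

(b) *If $D^jf\neq0$, then $x^j\in\mathcal M_f$.*

(c) *Each TDI-subspace is the sum of finitely many of the $\mathcal A_k$.*

The corresponding criterion for scalar dilations is older.

**Theorem 2** (Schwartz [15]). *For $f\in C(\mathbb R^d)$, the functions $f(\rho x-b)$, $\rho\in\mathbb R$, $b\in\mathbb R^d$, have dense span if and only if $p(D)f\ne0$ for every nonzero homogeneous polynomial $p$.*

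Let $Q=[-1,1]^d$ and let $\|\cdot\|$ be the uniform norm on $Q$. For real $n>0$ put

$$\Sigma_n(f)=\Big\{\sum_{1\le\nu\le n}c_\nu f(a^\nu x-b^\nu)\Big\},\qquad E_n(g;f)=\inf_{S\in\Sigma_n(f)}\|g-S\|.$$

If $r=k+\rho$ with $k\in\mathbb Z_+$ and $0<\rho\le1$, then $C^r$ means $C^{k,\rho}$, and $\|g\|_{C^r}$ is the norm on $Q$. We write $f\in\mathcal H(\alpha,N)$ if

$$\sup_{x\in\mathbb R^d}(1+|x|)^{-N}\|f(x+\cdot)\|_{C^\alpha}<\infty .$$

Thus every Lipschitz function on $\mathbb R^d$ is in $\mathcal H(1,1)$. We set $\mathbf 1=(1,\dots,1)$, and let $\Delta_t^j$ be the mixed forward difference of order $j_i$ and step $t_i$ in the variable $x_i$. The *spectrum* of a tempered function $u$ is the support of $\hat u$, where $\hat u(\xi)=\int u(x)e^{-i\xi\cdot x}dx$. The Schwartz class is $\mathcal S$.

Our main results are Theorems 4, 10 and 13, which make Theorem 1 quantitative for locally Hölder $f$. Proposition 9 shows that Theorem 2 has no such counterpart. Section 4 treats the three network models of [14].

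Earlier rates use some special structure of the generator. Mhaskar [11] obtained the order $n^{-r/d}$ for all $r$ when $f$ is $C^\infty$ near a point at which none of its derivatives vanishes. Mhaskar and Micchelli [12] gave bounds for periodic generators in terms of their degree of trigonometric approximation. Ridge splines are treated by Petrushev [13], Yang and Zhou [20], and Mao, Siegel and Xu [9]. Surface splines, Gaussians and other regular kernels are treated in [3], [5] and [4]. For their particular generators, these papers cover wider ranges of $r$ or larger classes of targets than we do.

The work closest in aim is that of Siegel and Xu [17] on ridge networks with a general activation, following Barron [1]. On Barron's class they obtain the $L^2$ order $n^{-1/2}$ for decaying or periodic activations. They obtain $n^{-1/4}$ for bounded activations whose Fourier transform is a nonzero bounded function on an interval. We know of no earlier rate for general Hölder generators of several variables that uses only the criterion of Theorem 1(a).

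We borrow three ideas. The first is rescaling at a point where a weighted quantity is nearly maximal, as in Zalcman's lemma [21]. The second is Calderón's reproducing formula with a tempered synthesizing function, as used for ridge networks by Sonoda and Murata [18]. The third is the thinning of a measure by repeated partial colouring, as in Matoušek [10] and Siegel [16]. Partial colouring is used in the following form, which refines a method of Spencer [19].

**Theorem 3** (Lovett and Meka [8]). *Let $v_1,\dots,v_K\in\mathbb R^s$, and let $t_1,\dots,t_K\ge0$ satisfy $\sum_\nu e^{-t_\nu^2/16}\le s/16$. Then there is $y\in[-1,1]^s$, with at least $s/2$ coordinates equal to $\pm1$, such that $|y\cdot v_\nu|\le t_\nu|v_\nu|$ for all $\nu$.*

In [8] these coordinates are within an arbitrarily small $\delta$ of $\pm1$. The form above follows by compactness.

## 3. Rates of Approximation in TDI-Subspaces

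We begin with generators of polynomial growth.

**Theorem 4.** *Let $\alpha>0$, $N\ge0$ and $0<r<d/2+\alpha$.*

(a) *There is $C=C(d,\alpha,N,r)$ such that, for every $f\in\mathcal H(\alpha,N)$ with $\mathcal M_f=C(\mathbb R^d)$,*

$$E_n(g;f)\le Cn^{-r/d}\|g\|_{C^r},\qquad g\in C^r(Q),\ n\ge1 .$$

(b) *For some such $f$ and some $c>0$, we have $\sup_{\|g\|_{C^r}\le1}E_n(g;f)\ge cn^{-r/d}$ for all $n\ge1$.*

The plan is as follows. For each frequency of the target, we find a location and scale at which the oscillation of $f$ dominates its oscillation at all finer scales. We then write the target as an average of translates and dilates of this part of $f$, and replace the average by a finite sum. The last step uses the next lemma.

**Lemma 5.** *Let $\tau>0$ and $n\in\mathbb N$. Let $\Gamma,X_1,X_2,\dots$ be real random variables with $\mathbb E\Gamma^2\le1$, $\mathbb EX_\nu^2\le1$ and $|X_\nu|\le\sqrt n$ everywhere. Then there are sample points $\zeta_1,\dots,\zeta_n$ and real numbers $w_1,\dots,w_n$ such that*

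$$\Big|\mathbb E(\Gamma X_\nu)-\sum_{i=1}^nw_iX_\nu(\zeta_i)\Big|\le C(\tau)\,n^{-1/2}(\nu/n)^\tau,\qquad\nu=1,2,\dots$$

*Proof.* If $n<64$, take $w_i=0$. So assume $n\ge64$ and, by scaling, $\mathbb E\Gamma^2=1$. Our weights will satisfy $\sum|w_i|\le1$. The left side is then at most $2\sqrt n$, so only the finitely many $\nu\le n^{1+1/\tau}$ need be considered.

Multiply the probability measure by $(1+\Gamma^2)/2$, and put $W_\nu=2\Gamma X_\nu/(1+\Gamma^2)$. Then $|W_\nu|\le\sqrt n$. Under the new measure, $W_\nu$ has mean $\mathbb E(\Gamma X_\nu)$ and second moment at most $2$. By Carathéodory's theorem, some finitely supported probability measure gives the same means and second moments.

Let $p=(p_i)$ be a probability measure on $s>n$ points $\zeta_i$, and set

$$m_\nu=\sum p_iW_\nu(\zeta_i),\qquad V_\nu=\sum p_iW_\nu(\zeta_i)^2.$$

Let $I$ index the $\lceil s/2\rceil$ smallest weights, so that $p_i\le2/s$ on $I$. Apply Theorem 3 in $\mathbb R^I$ to the vector $(p_i)$ with threshold $0$, and to the vectors $(p_iW_\nu(\zeta_i))$ and $(p_iW_\nu(\zeta_i)^2)$ with threshold

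$$t_\nu=\big(32\log^+(256\nu/s)\big)^{1/2}.$$

This is permitted, since $1+2\sum_\nu\min\{1,(s/256\nu)^2\}\le1+s/64\le s/32$. Changing the sign of $y$ if necessary, at least $s/8$ of its coordinates equal $-1$.

Replace $p_i$ by $p_i(1+y_i)$ for $i\in I$. We obtain a probability measure on at most $7s/8$ points whose moments satisfy

$$|m_\nu'-m_\nu|\le t_\nu\sqrt{2V_\nu/s},\qquad V_\nu'\le V_\nu+t_\nu\sqrt{2nV_\nu/s}.$$

The second inequality gives $\sqrt{V_\nu'}\le\sqrt{V_\nu}+t_\nu\sqrt{n/s}$.

Repeat until at most $n$ points remain. The sum of $s^{-1/2}$ over all steps is at most $Cn^{-1/2}$, and at each step $t_\nu\le T_\nu:=(32\log^+(256\nu/n))^{1/2}$. Hence $\sqrt{V_\nu}\le C(1+T_\nu)$ throughout. The total change in $m_\nu$ is therefore at most

$$Cn^{-1/2}T_\nu(1+T_\nu)\le C(\tau)n^{-1/2}(\nu/n)^\tau.$$

Here we used that $T_\nu=0$ for $\nu\le n/256$. Finally take $w_i=2p_i\Gamma(\zeta_i)/(1+\Gamma(\zeta_i)^2)$. ∎

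To cover radial networks by the same argument, we treat two groups of matrices together, up to the end of Lemma 8. Split $x$ into blocks $x_i\in\mathbb R^{d_i}$, $i=1,\dots,m$. Let $\mathcal G$ consist of the block diagonal matrices $A$ with blocks $a_iR_i$, where $a_i>0$ and $R_i\in O(d_i)$. In the *diagonal case* $m=d$, and in the *similarity case* $m=1$. The sets $\Sigma_n(f)$ are now formed from the functions $f(Ax-b)$, $A\in\mathcal G$.

For $h\in(0,\infty)^m$ put

$$hx=(h_1x_1,\dots,h_mx_m),\qquad[h]=\prod h_i^{d_i},\qquad u_h(x)=[h]^{-1}u(h^{-1}x).$$

Fix a smooth $\theta$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define a real even function $\varphi\in\mathcal S$ by

$$\hat\varphi(\xi)=\prod_{i=1}^m\big(\theta(|\xi_i|)-\theta(2|\xi_i|)\big).$$

Its spectrum lies in $\Omega=\{\xi:1/2\le|\xi_i|\le2\text{ for all }i\}$. For $\beta>0$, call $f\in C(\mathbb R^d)$ *$(\beta,N)$-admissible* if $f*\varphi_h\ne0$ for some $h$ and, for some $K<\infty$,

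$$|f(x)|\le K(1+|x|)^N,\qquad|f*\varphi_h(x)|\le K[h]^\beta(1+|x|+|h|)^N\quad\text{for all }x,h.\tag{1}$$

**Lemma 6.** (a) *If $f\in\mathcal H(\alpha,N)$, then (1) holds with $\beta=\alpha/d$.*

(b) *In the diagonal case, let $f$ be bounded and continuous, with $|\Delta_h^{M\mathbf 1}f|\le K[h]^\beta$ for some $M$ and all $h$. Then (1) holds with $N=0$.*

(c) *Let $f$ be tempered, with $f*\varphi_h=0$ for all $h$. In the diagonal case, $D^{q\mathbf 1}f=0$ for some $q$. In the similarity case, $f$ is a polynomial.*

*Proof.* (a) Let $h_i$ be the smallest component of $h$. Subtract from $f(x-y)$ its Taylor polynomial of degree $\lceil\alpha\rceil-1$ in $y_i$ at $y_i=0$. The remainder is $O(|y_i|^\alpha(1+|x|+|y|)^N)$, and all moments of $\varphi$ in $y_i$ vanish. So $f*\varphi_h(x)=O(h_i^\alpha(1+|x|+|h|)^N)$, and $h_i^\alpha\le[h]^{\alpha/d}$.

(b) We have $f*\varphi_h=(\Delta_h^{M\mathbf 1}f)*u_h$, where $\hat u=\hat\varphi\prod(e^{i\xi_l}-1)^{-M}$ is in $\mathcal S$.

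(c) The distribution $\hat f$ has finite order and vanishes near each point with all $\xi_i\ne0$. In the diagonal case it is therefore annihilated by a power of $\xi_1\cdots\xi_d$, by [6, Theorem 2.3.3]. In the similarity case it is supported at $0$. ∎

Put $\|g\|_T=\sup_{y\in\mathbb R^d}(1+|y|)^T|g(y)|$. The constant in the next result does not involve the number $K$ in (1). This will be essential for Theorem 10.

**Proposition 7.** *Let $1/2<\gamma<1/2+\beta$. There are $C$ and $T$, depending only on $d,\beta,N,\gamma$, with the following property. If $f$ is $(\beta,N)$-admissible, $\lambda\ge1$, and $g\in\mathcal S$ has spectrum in $\{|\xi|\le\lambda\}$, then*

$$E_n(g;f)\le C(\lambda^d/n)^\gamma\|g\|_T,\qquad n>0.$$

*Proof.* Throughout, $C$ depends only on $d,\beta,N,\gamma$. Fix an integer $T_0\ge N+d+1$, let $T=T_0+d$, and assume $\|g\|_T=1$. Write

$$\langle u\rangle=\Big(\lambda^{-d}\int_{\lambda Q}u^2\Big)^{1/2},\qquad\omega(x)=1+|x|/\lambda.$$

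*Step 1: the location and scale.* Let $e(x,h)=\langle(f*\varphi_h)(x+h\,\cdot)\rangle$. By admissibility, the supremum over $(x,h)$ of

$$\frac{e(x,h)}{[h]^\beta(1+|x|+\lambda|h|)^N}$$

is finite and positive. Choose $(x^0,h^0)$ at which the quotient is at least half its supremum, and put $F(x)=f(x^0+h^0x)/e(x^0,h^0)$. Comparing the quotients at $(x^0+h^0x,h^0h)$ and $(x^0,h^0)$ gives

$$\langle F*\varphi\rangle=1,\qquad\langle(F*\varphi_h)(x+h\,\cdot)\rangle\le2[h]^\beta\big(\omega(x)+|h|\big)^N.\tag{2}$$

*Step 2: suppressing the coarse scales.* Let $L_i$ be the difference operator with symbol $\sum(2-2\cos\xi_{il})$, the sum running over the coordinates of the $i$th block. Fix an integer $M$ with $2M\ge N+\beta d+d+1$, and put

$$L=\prod_iL_i^M,\qquad Y=LF.$$

Then $Y\in\Sigma_{C_1}(f)$ with $C_1=(2M+1)^d$, and the symbol $\hat L$ does not vanish on $\Omega$.

For $k\in\mathbb Z^m$, let $h=2^{-k}$ and $F_k=F*\varphi_h$. Let $k^+$ be the positive part of $k$, and let $s(k)=\sum_i\max(-k_i,0)$. We claim that

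$$\langle LF_k(x+\cdot)\rangle+\lambda^{-d/2}|LF_k(x)|\le C2^{-s(k)}[2^{k^+}]^{-\beta}\omega(x)^N.\tag{3}$$

The function $u=F_k(x+h\,\cdot)$ has spectrum in $\Omega$, and by (2),

$$\langle u(z+\cdot)\rangle\le2[h]^\beta(1+|h|)^N\omega(x)^N(1+|z|)^N.$$

Let $L'=\prod_{k_i<0}L_i^M$. Then $(L'F_k)(x+h\,\cdot)=u*v_k$, where $\hat v_k(\xi)$ is $\hat L'(2^k\xi)$ times a fixed cutoff equal to $1$ near $\Omega$. Each $\hat L_i$ vanishes to second order at $0$, so the functions $2^{2Ms(k)}v_k$ form a bounded subset of $\mathcal S$. Use Minkowski's inequality for the first term below, and the Cauchy–Schwarz inequality on unit cubes for the second. This gives

$$\langle(L'F_k)(x+h\,\cdot)\rangle+\lambda^{-d/2}|L'F_k(x)|\le C2^{(N+\beta d-2M)s(k)}[2^{k^+}]^{-\beta}\omega(x)^N.$$

The cube $x+\lambda Q$ is covered by $[2^{k^+}]$ translates of $h(\lambda Q)$ whose centres lie in that cube. So replacing $x+h\,\cdot$ by $x+\cdot$ costs a factor of at most $C([2^{k^+}][h])^{1/2}\le C2^{ds(k)/2}$. The remaining factors of $L$ are fixed finite combinations of translations. This proves (3).

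Next we show that $Y=\sum_kLF_k$. Let $P_{i,J}$ be the multiplier with symbol $\theta(2^{-J}|\xi_i|)$. The partial sum over $-J<k_i\le J$ equals

$$\prod_iL_i^M(P_{i,J}-P_{i,-J})F.$$

On the space with norm $\sup(1+|x|)^{-N}|u(x)|$, the operators $P_{i,J}$, $J\ge0$, are uniformly bounded, while $L_i^MP_{i,-J}$ has norm $O(2^{(N-2M)J})$. Hence the partial sums tend pointwise to $Y$.

For $j\in\mathbb Z_+^m$ put $Y_j=\sum_{k^+=j}LF_k$. Then $Y=\sum_jY_j$, the spectrum of $Y_j$ lies in $\{|\xi_i|\le2^{j_i+1}\text{ for all }i\}$, and

$$\langle Y_j(x+\cdot)\rangle+\lambda^{-d/2}|Y_j(x)|\le C[2^j]^{-\beta}\omega(x)^N.\tag{4}$$

*Step 3: an integral representation.* Let $\pi(\xi)=\prod|\xi_i|^{d_i}$. Give $\mathcal G$ the measure $d\mu=\prod a_i^{d_i-1}da_i\,dR_i$. By polar coordinates, the Haar measures $dR_i$ can be normalized so that

$$\int_{\mathcal G}G(A^{\mathsf T}\xi)\,d\mu(A)=\pi(\xi)^{-1}\int_{\mathbb R^d}G,\qquad\xi\in\Omega.\tag{5}$$

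Let $W$ equal $F*\varphi$ on $\lambda Q$ and $0$ elsewhere. Define real functions $Z,Z_0\in\mathcal S$ by

$$\hat Z_0=\hat W\hat\varphi/\hat L,\qquad\hat Z(\xi)=\pi(\xi)\hat Z_0(\xi).$$

Since $L$ and $\varphi$ are symmetric, (2) gives $\int Z_0Y=\int W\,(F*\varphi)=\lambda^d$. Since $Z$ is the convolution of $W$ with a fixed Schwartz function, $\int Z^2\omega^{2T_0}\le C\lambda^d$.

Set

$$c(A,b)=\int g(y)Z(Ay+b)\,dy.$$

Its Fourier transform in $b$ is $\hat Z(\xi)\hat g(-A^{\mathsf T}\xi)$. So $c$ vanishes unless $A\in\mathcal G_\lambda=\{A:\text{all }a_i\le2\lambda\}$. By (5) and Fourier inversion,

$$\int c(A,b-Ax)\,d\mu(A)=(2\pi)^dg(x)Z_0(b).$$

Multiplying by $Y(b)$ and integrating, we obtain the absolutely convergent formula

$$\iint c(A,b)\,Y(Ax+b)\,db\,d\mu(A)=(2\pi\lambda)^dg(x).\tag{6}$$

Plancherel's theorem and (5) give $\iint c^2\le C\int g^2\int Z^2$. This holds for any pair of Schwartz functions of which the second has spectrum in $\Omega$. For a coordinate $b_l$, write $b_l=(Ay+b)_l-(Ay)_l$ and expand the $T_0$th power. On $\mathcal G_\lambda$, this expresses $(b_l/\lambda)^{T_0}c(A,b)$ as a combination, with bounded coefficients, of the same integrals formed from $y^pg(y)$ and $(z_l/\lambda)^qZ(z)$, where $|p|+q=T_0$. Therefore

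$$\iint c(A,b)^2\omega(b)^{2T_0}\,db\,d\mu(A)\le C\lambda^d.\tag{7}$$

On $\mathcal G_\lambda\times\mathbb R^d$ take the probability measure $c_0\lambda^{-2d}\omega(b)^{-d-1}db\,d\mu(A)$, where $c_0$ is independent of $\lambda$. Consider the random functions

$$\Psi(x)=\omega(b)^{-N}Y(Ax+b),\qquad\Psi_j(x)=\omega(b)^{-N}Y_j(Ax+b).$$

With $\Gamma=(2\pi)^{-d}c_0^{-1}\lambda^d\omega(b)^{N+d+1}c(A,b)$, formulas (6) and (7) give

$$g(x)=\mathbb E(\Gamma\Psi(x)),\qquad\mathbb E\Gamma^2\le C\lambda^d.$$

Apply (4), splitting the integral over $b$ into translates of $\lambda Q$. Since $|Ax|\le2\lambda|x|$, we find

$$\big(\mathbb E\Psi_j(x)^2\big)^{1/2}+\lambda^{-d/2}\sup_{A,b}|\Psi_j(x)|\le C[2^j]^{-\beta}(1+|x|)^N.\tag{8}$$

*Step 4: discretization.* Let $\tau=\gamma-1/2$, and choose $\varepsilon>0$ with $\tau':=\tau(1+\varepsilon)<\beta$. Put $\delta^j=2^{-j}/(4\lambda)\in(0,1)^m$ and $\Lambda_j=\delta^j\mathbb Z^d$. The function $\Psi_j(\delta^j\cdot)$ has polynomial growth and spectrum in $[-1,1]^d$. By the sampling theorem, there is a fixed $\phi\in\mathcal S$ such that

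$$\Psi_j(x)=\sum_{z\in\Lambda_j}\Psi_j(z)\,\phi\big((\delta^j)^{-1}(x-z)\big).\tag{9}$$

List the pairs $(j,z)$, $z\in\Lambda_j$, in order of increasing $H(j,z)=[2^j](1+|z|)^d$. For $t\ge1$, at most $C\lambda^dt(1+\log t)^m$ pairs have $H\le t$. So the position $\nu$ of $(j,z)$ in the list is at most $C\lambda^dH(j,z)^{1+\varepsilon}$.

Let $n\ge\lambda^d$ be an integer. Let $X_\nu$ be $\Psi_j(z)$ divided by the right side of (8) at $x=z$, and apply Lemma 5 with $\Gamma$ normalized. We obtain realizations $\Psi^1,\dots,\Psi^n$ and weights $w_i$ such that the functions $R_j=\mathbb E(\Gamma\Psi_j)-\sum_iw_i\Psi_j^i$ satisfy

$$|R_j(z)|\le C(\lambda^d/n)^\gamma[2^j]^{\tau'-\beta}(1+|z|)^{N+d\tau'},\qquad z\in\Lambda_j.$$

By linearity and (8), formula (9) also holds for $R_j$. Hence $\|R_j\|\le C(\lambda^d/n)^\gamma[2^j]^{\tau'-\beta}$. Summing over $j$ gives

$$\Big\|g-\sum_iw_i\Psi^i\Big\|\le C(\lambda^d/n)^\gamma,\qquad\sum_iw_i\Psi^i\in\Sigma_{C_1n}(f).$$

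This proves the proposition when the number of terms is at least $2C_1\lambda^d$. For fewer terms, use $E_n(g;f)\le\|g\|\le1$. ∎

**Lemma 8.** *Suppose that $E_n(g;f)\le C_0(\lambda^\kappa/n)^\gamma\|g\|_T$ for all $n>0$, $\lambda\ge1$ and $g\in\mathcal S$ with spectrum in $\{|\xi|\le\lambda\}$. If $0<r<\kappa\gamma$, then*

$$E_n(g;f)\le Cn^{-r/\kappa}\|g\|_{C^r},\qquad g\in C^r(Q),\ n\ge1,$$

*where $C$ depends only on $C_0,d,T,\kappa,\gamma,r$.*

*Proof.* Let $\|g\|_{C^r}=1$. Fix $\chi\in\mathcal S$ with spectrum in the unit ball and $\chi\ge1$ on $Q$. Extend $g/\chi$ from $Q$ to a function $G$ of bounded norm in $C^r(\mathbb R^d)$. In the dyadic decomposition $G=\sum_{l\ge0}G_l$, the term $G_l$ has spectrum in $\{|\xi|\le2^{l+1}\}$ and $|G_l|\le C2^{-lr}$. Thus $g=\sum\chi G_l$ on $Q$, and $\|\chi G_l\|_T\le C2^{-lr}$.

Choose $J$ with $2^{J\kappa}\le n<2^{(J+1)\kappa}$, and $\varepsilon>0$ with $(\kappa-\varepsilon)\gamma>r$. For $l\le J$, allot $(1-2^{-\varepsilon})2^{-\varepsilon(J-l)}n$ terms to $\chi G_l$. This uses at most $n$ terms, and the error is at most

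$$C\sum_{l\le J}2^{-lr}2^{-(J-l)(\kappa-\varepsilon)\gamma}+C\sum_{l>J}2^{-lr}\le C2^{-Jr}.\qquad∎$$

*Proof of Theorem 4.* (a) By Theorem 1(a) and Lemma 6, $f$ is $(\alpha/d,N)$-admissible in the diagonal case. Choose $\gamma$ with $\max(1/2,r/d)<\gamma<1/2+\alpha/d$. Apply Proposition 7, and then Lemma 8 with $\kappa=d$.

(b) Let $f(x)=\prod B(x_i)$, where $B$ is a cardinal B-spline of degree $q\ge\alpha$. Then $f\in\mathcal H(\alpha,0)$, and no $D^jf$ vanishes. Call a point a *corner* of $f(ax-b)$ if each of its coordinates is a knot of the corresponding factor, a constant factor having no knots. The terms of any $S\in\Sigma_n(f)$ have at most $n(q+2)^d$ corners in all.

Divide $Q$ into $K^d$ equal cubes, where $K$ is the least integer with $K^d>n(q+2)^d$. One of them has no corner in its interior. On that cube each term of $S$ is a polynomial of degree at most $q$ in at least one variable. So $\Delta_{h\mathbf 1}^{(q+1)\mathbf 1}S$ vanishes at its lowest vertex, where $h=2/(K(q+1))$.

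The function $g=\prod\cos(\pi(x_i+1)/h)$ takes the values $\pm1$ alternately at the nodes of this difference. Hence $\|g-S\|\ge1$, while $\|g\|_{C^r}\le Cn^{r/d}$. ∎

*Remark 1.* The proof gives no bounds on the coefficients or dilations in $\Sigma_n(f)$. They depend on the point chosen in Step 1, and so on $f$.

Independent dilation of the coordinates is needed in Theorem 4. In the setting of Theorem 2, density implies no rate at all.

**Proposition 9.** *Let $r>0$ and $\varepsilon_n\to0$. There is a Lipschitz function $f$ on $\mathbb R^2$ whose translates and scalar dilates have dense span, with the following property. For all large $n$, some $g$ with $\|g\|_{C^r}\le1$ is at distance at least $\varepsilon_n$ in $C(Q)$ from every linear combination of $n$ of them.*

*Proof.* Let $f(x,y)=\sum_{k\ge1}2^{-k}|x+t_ky|$, where $1\ge t_1>t_2>\dots>0$. Near $(-t_k,1)$ all terms but the $k$th are affine. So if $p$ is homogeneous and $p(D)f=0$, the equation $\partial_x^2p(D)f=0$ gives $p(1,t_k)=0$ for all $k$. Thus $p=0$, and density follows from Theorem 2.

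For $K\ge1$, $h=1/(K+2)$ and $s\in[0,1]$, consider the functional

$$\Phi_s(u)=\Big(\Delta_{(0,h)}^2\prod_{k\le K}\Delta_{(-t_kh,\,h)}\,u\Big)(s,0),$$

where in this proof $\Delta_vu=u(\cdot+v)-u$. It is supported in $Q$, has norm at most $2^{K+2}$, and annihilates all functions of $x+t_ky$ for $k\le K$.

It is also a sum of second differences on $2^K$ vertical segments of length at most $1$. It therefore annihilates a term $|\rho(x+t_ky)-b|$ unless $\rho\neq0$ and the zero line of that term meets one of these segments. This happens for a set of $s$ of measure at most $2^Kt_k$. Consequently, if

$$n2^K\sum_{k>K}t_k<1,\tag{10}$$

then every $n$-term sum $S$ satisfies $\Phi_s(S)=0$ for some $s$.

For $g_K=\cos(\pi y/h)$ we have $|\Phi_s(g_K)|=2^{K+2}$. Hence $\|g_K-S\|\ge1$ under (10). Choose $n_0<n_1<\cdots$ so that $\varepsilon_n\|g_K\|_{C^r}\le1$ for $n>n_{K-1}$. Then choose the $t_k$ so that (10) holds with $n=n_K$ for every $K$. For $n_{K-1}<n\le n_K$, take $g=g_K/\|g_K\|_{C^r}$. ∎

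We return to coordinatewise dilations and remove the growth condition.

**Theorem 10.** *Let $\alpha>0$ and $0<r<(3d-1)(1/2+\alpha/d)$. There is $C=C(d,\alpha,r)$ such that, for every locally $C^\alpha$ function $f$ with $\mathcal M_f=C(\mathbb R^d)$,*

$$E_n(g;f)\le Cn^{-r/(3d-1)}\|g\|_{C^r},\qquad g\in C^r(Q),\ n\ge1.$$

We shall magnify $f$ until a function of polynomial growth appears. The limit may be a polynomial in some variables, and then it no longer generates $C(\mathbb R^d)$. We can, however, force the degree in those variables to be as large as we wish. The limit then changes with $n$, which is why the constant in Proposition 7 must be independent of the generator.

For $I\subseteq\{1,\dots,d\}$ write $x=(x',x'')$, where $x'$ consists of the coordinates in $I$. Let $\mathbf 1_I$ be the indicator vector of $I$, and $e_i$ the $i$th unit vector.

**Lemma 11.** *Let $u\in C(\mathbb R^d)$ and $j\in\mathbb Z_+^d$, and suppose that $D^{j+e_i}u=0$ for all $i\notin I$. Put $U_{t'}(x')=\Delta^j_{(t',\mathbf 1)}u(x',0)$. Then*

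$$\Delta_t^ju(x)=U_{t'}(x')\prod_{i\notin I}t_i^{j_i}\qquad\text{for all }x,t.$$

*In particular,*

$$U_{t'}(a'x'-b')\prod_{i\notin I}(x_i+l_i)^{j_i}=\Delta^j_{(t',\,x''+l)}u(a'x'-b',0).\tag{11}$$

*Proof.* By mollification we may assume that $u$ is smooth. Then $\Delta_t^ju(x)=t^j\int D^ju(x+ts)\,dB(s)$, where $B$ is a probability measure depending only on $j$. By hypothesis, $D^ju$ does not depend on $x''$. ∎

The right side of (11), as a function of $x$, is a linear combination of $\prod(j_i+1)$ translates and dilates of $u$. The products on the left, for integers $0\le l_i\le j_i$, form a basis of the polynomials in $x''$ of degree at most $j_i$ in each $x_i$.

We now set up the magnification. Let $f$ be locally $C^\alpha$, let $\beta=\alpha/d$ and $P>0$, and let $M>\alpha$ be an integer with $D^{M\mathbf 1}f\ne0$ on $(-1,1)^d$. For $x\in(-1,1)^d$ and $h\in(0,\infty)^d$, put $\eta_i=h_i/(1-|x_i|)$. On the set of pairs $(x,h)$ with all $\eta_i\le1/(2M)$, consider

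$$q_\varepsilon(x,h)=\frac{|\Delta_h^{M\mathbf 1}f(x)|}{\prod_i\eta_i^\beta\max(\eta_i,\varepsilon)^P},\qquad\varepsilon>0.$$

The numerator is not identically zero. It is $O(\min_ih_i^\alpha)$, and hence $O(\prod\eta_i^\beta)$. So $0<\sup q_\varepsilon<\infty$. Choose $(x^\varepsilon,h^\varepsilon)$ at which $q_\varepsilon$ is at least half its supremum, let $\eta^\varepsilon$ be the corresponding vector, and set

$$F_\varepsilon(y)=f(x^\varepsilon+h^\varepsilon y)\big/\Delta^{M\mathbf 1}_{h^\varepsilon}f(x^\varepsilon).$$

**Lemma 12.** (a) *If $P=2M+2$, then $\eta^\varepsilon\to0$ as $\varepsilon\to0$.*

(b) *For any $P$, suppose that $\eta^\varepsilon\to0$. Then there is $\psi\in C(\mathbb R^d)$ such that, along a sequence $\varepsilon\to0$, we have $\Delta_t^{M\mathbf 1}F_\varepsilon(y)\to\Delta_t^{M\mathbf 1}\psi(y)$ locally uniformly in $(y,t)$. Moreover, for some $K$,*

$$\Delta_{\mathbf 1}^{M\mathbf 1}\psi(0)=1,\qquad|\Delta_t^{M\mathbf 1}\psi(y)|\le K\prod_i|t_i|^\beta(1+|t_i|)^P\quad\text{for all }y,t.\tag{12}$$

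*Proof.* (a) Suppose that $\eta_i^\varepsilon\ge3\varepsilon$. In one variable,

$$\Delta_h^Mu(x)=\sum_{l=0}^M\binom Ml\Delta_{h/2}^Mu(x+lh/2).$$

So we may halve $h_i^\varepsilon$, and move $x_i^\varepsilon$ by at most $(1-|x_i^\varepsilon|)/4$, while losing at most a factor $2^M$ in the numerator. The new $\eta_i$ lies between $\frac25\eta_i^\varepsilon$ and $\frac23\eta_i^\varepsilon$, and so exceeds $\varepsilon$. The denominator therefore drops by a factor of at least $(3/2)^{2M+2}>2^{M+1}$. Thus $q_\varepsilon$ more than doubles, which is impossible.

(b) Let $y$ and $t$ range over a bounded set, with all $t_i>0$. For small $\varepsilon$, the pair $(x^\varepsilon+h^\varepsilon y,h^\varepsilon t)$ has $\eta_i\le2t_i\eta_i^\varepsilon\le1/(2M)$. Comparing values of $q_\varepsilon$ gives (12) for $F_\varepsilon$ on this set, with $K$ independent of the set. A negative step amounts to a positive step and a translation, so the restriction $t_i>0$ can be dropped.

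Let $\mathcal L$ be Lagrange interpolation at $0,\dots,M-1$, and let $\beta'=\min(\beta,1/2)$. The inequalities of Whitney and Marchaud [2, Chapters 6 and 2] give, for $u\in C[-R,R]$ and $R\ge M$,

$$\|u-\mathcal Lu\|_{C^{\beta'}[-R,R]}\le C(M,R,\beta)\sup t^{-\beta}|\Delta_t^Mu(y)|.$$

The supremum is over the differences supported in $[-R,R]$. Apply this in each variable in turn. It shows that the functions $\psi_\varepsilon=\prod_i(\mathrm{Id}-\mathcal L_i)F_\varepsilon$ are bounded and equicontinuous on each cube, for small $\varepsilon$. They have the same differences $\Delta_t^{M\mathbf 1}$ as $F_\varepsilon$. The Arzelà–Ascoli theorem now gives $\psi$. ∎

*Proof of Theorem 10.* Fix an integer $M>\alpha$ and put $\beta=\alpha/d$. By Theorem 1(a) we may assume, after a translation, that $D^{M\mathbf 1}f\ne0$ on $(-1,1)^d$. Take $\psi$ from Lemma 12 with $P=2M+2$.

By (12), $D^{M\mathbf 1}\psi\ne0$. Let $I$ be a maximal set, possibly empty, such that $D^j\psi\ne0$ for $j=M\mathbf 1+\mathbf 1_I$. Put $p=|I|$. Lemma 11 applies to $\psi$. Since $D^j\psi\neq0$, we can fix $t'$ with positive components such that $U=U_{t'}\ne0$. If $p=0$, then $U$ is a nonzero constant.

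If $p\ge1$, we claim that $U$ is $(\beta,0)$-admissible on $\mathbb R^p$. It is bounded by (12). Moreover,

$$|\Delta_h^{M\mathbf 1}U|\le K'\prod_{i\in I}\min(h_i,1)^\beta.$$

To see this, apply (12) with step $h_i$ when $h_i\le1$ and step $t_i$ when $h_i>1$, and regard the remaining differences as sums of translations. So (1) holds by Lemma 6(b).

Suppose that all $U*\varphi_h$ vanish. By Lemma 6(c), $\Delta_{t'}^{q\mathbf 1}U=0$ for some $q$. Now $U=\Delta_{t'}^{\mathbf 1}W$, where $W(x')=\Delta^{M\mathbf 1}_{(t',\mathbf 1)}\psi(x',0)$ is bounded. If a second difference of a bounded function vanishes identically, so does the first difference with the same step. Using this repeatedly in each variable gives $U=0$, a contradiction. The claim follows.

By (11) and Lemma 12(b), if $v$ is a polynomial of degree at most $M$ in each variable, then

$$v(x'')\,U(a'x'-b')\ \text{ lies in the closure in }C(Q)\text{ of }\ \Sigma_{2^p(M+1)^{2d-p}}(f).\tag{13}$$

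Now fix $1/2<\gamma<1/2+\beta$, and take $T$ large enough for Proposition 7 with $N=0$ in all dimensions up to $d$. From here on, $C$ depends only on $d,\alpha,\gamma$. Let $g\in\mathcal S$ have spectrum in $\{|\xi|\le\lambda\}$, $\lambda\ge1$, with $\|g\|_T\le1$. Given $s\ge1$, carry out the construction above with

$$M=2k,\qquad k=\lceil6\lambda+\alpha+\gamma\log_2s\rceil.$$

The discrete de la Vallée Poussin means, after the substitution $x=\cos\vartheta$, give an operator $u\mapsto\sum_zu(z)v_z$ on $C[-1,1]$ with at most $3k$ nodes. It reproduces polynomials of degree $k$, each $v_z$ is a polynomial of degree less than $2k$, and $\sum_z|v_z|\le3$. Apply it in each coordinate of $x''$. Bernstein's inequality gives $|\partial_i^kg|\le\lambda^k$. So by Taylor's formula, with $v_z$ now denoting the tensor products,

$$\Big\|g-\sum_zg(x',z)v_z(x'')\Big\|\le C\lambda^k/k!\le C2^{-k}\le Cs^{-\gamma}.$$

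If $p=0$, the sum is a single polynomial. By (13) it costs $(M+1)^{2d}\le(M+1)^{3d-1}$ terms.

If $p\ge1$, Proposition 7 approximates each $g(\cdot,z)$ from $\Sigma_{s\lambda^p}(U)$ with error $Cs^{-\gamma}$. The total error is still $Cs^{-\gamma}$, since $\sum_z|v_z|\le3^d$. By (13), the number of terms is at most

$$(3k)^{d-p}\cdot s\lambda^p\cdot2^p(M+1)^{2d-p}\le CsM^{3d-1}.$$

In both cases, $C\lambda^{3d-1}s(1+\log s)^{3d-1}$ terms give an error of at most $Cs^{-\gamma}$. Hence the hypothesis of Lemma 8 holds with $\kappa=3d-1$ and any positive exponent less than $\gamma$, with a constant independent of $f$. Taking $\gamma$ close to $1/2+\alpha/d$ completes the proof. ∎

We turn to proper subspaces. By Theorem 1(c), a nonzero TDI-subspace can be written as

$$V=\mathcal A_{k^1}+\dots+\mathcal A_{k^s}$$

with the $k^\nu$ pairwise incomparable. Let $\ell(V)$ be the largest number of infinite components in any $k^\nu$. If $\ell(V)=0$, then $V$ is finite-dimensional and equals $\Sigma_{\dim V}(f)$ for each generator $f$. Otherwise $\ell(V)$ takes the place of the dimension $d$.

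**Theorem 13.** *Let $V=\mathcal M_f$, with $\ell=\ell(V)\ge1$, and let $\alpha>0$. Put $\kappa=\ell$ if $f\in\mathcal H(\alpha,N)$, and $\kappa=3\ell-1$ if $f$ is only assumed locally $C^\alpha$. If $0<r<\kappa(1/2+\alpha/\ell)$, then*

$$E_n(g;f)\le Cn^{-r/\kappa}\|g\|_{C^r}$$

*for all $n\ge1$ and all $g\in V$ that are $C^r$ on $Q$. The constant depends only on $V,\alpha,r$ and, in the first case, $N$.*

*Proof.* First, $D^jf\ne0$ if and only if $j\le k^\nu$ for some $\nu$. Indeed, if $D^jf=0$, then $D^j$ annihilates $V$, so $x^j\notin V$. If $j\not\le k^\nu$ for all $\nu$, then $D^j$ annihilates every $\mathcal A_{k^\nu}$.

Fix $k=k^\nu$ and let $I=\{i:k_i=\infty\}$, $p=|I|$. Let $M$ be a positive integer larger than all finite components of all the $k^\mu$. Put $j_i=M$ on $I$ and $j_i=k_i$ elsewhere. For $i\notin I$, the inequality $j+e_i\le k^\mu$ would contradict incomparability. Thus $D^{j+e_i}f=0$, and Lemma 11 applies to $f$. If $p=0$, it gives a nonzero constant $U$.

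If $p\ge1$, we claim that some $U=U_{t'}$ generates $C(\mathbb R^p)$. Write $U_{t'}=\Delta_{t'}^{M\mathbf 1}w$, with $w\in C(\mathbb R^p)$ independent of $t'$. If the claim fails, Theorem 1(a) and Baire's theorem give one $q$ such that $D^{q\mathbf 1}\Delta_{t'}^{M\mathbf 1}w=0$ for all $t'$ in an open set. Apply the operator

$$\prod_{i\in I}\prod_{l=1}^M\Big(\frac\partial{\partial t_i}-l\frac\partial{\partial x_i}\Big).$$

It annihilates every term of the difference except the unshifted one. So $D^{(q+M)\mathbf 1}w=0$. By Lemma 11, $D^{(q+M)\mathbf 1_I}\Delta_t^jf=0$ for all $t$, and hence $D^{j+(q+M)\mathbf 1_I}f=0$. This is false, since that multi-index is at most $k$. The claim follows.

The function $U$ has the same regularity and order of growth as $f$. By (11), for every polynomial $v(x'')\in\mathcal A_k$, the product $v(x'')U(a'x'-b')$ lies in $\Sigma_K(f)$, with $K$ depending only on $V$. For $p\ge1$, apply Theorem 4 or Theorem 10 to $U$ in dimension $p\le\ell$, with smoothness $rp/\ell$ or $r(3p-1)/(3\ell-1)$ respectively. We obtain

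$$E_n\big(G(x')v(x'');f\big)\le Cn^{-r/\kappa}\|G\|_{C^r}\|v\|.\tag{14}$$

This also holds for $p=0$, when $v\in\Sigma_K(f)$.

It remains to decompose $g$. Fix distinct points $z_0,z_1,\dots$ in $[-1,1]$. Let $\mathcal P_\nu$ be the operator that interpolates in $x_i$ at $z_0,\dots,z_{k_i^\nu}$ for each $i$ with $k_i^\nu<\infty$. These operators commute and are bounded on $C^r(Q)$, and $\mathcal P_\nu$ is the identity on $\mathcal A_{k^\nu}$. Hence $\prod_\nu(\mathrm{Id}-\mathcal P_\nu)g=0$, that is,

$$g=\sum_\nu\mathcal P_\nu\prod_{\mu<\nu}(\mathrm{Id}-\mathcal P_\mu)g.$$

This expresses $g$ as a sum of a fixed number of products of the kind in (14), with $\|G\|_{C^r}\|v\|\le C\|g\|_{C^r}$. ∎

*Remark 2.* We do not claim that the exponent $r/(3d-1)$ is best possible. We also do not know whether the range $r<d/2+\alpha$ in Theorem 4 can be enlarged, or whether some algebraic rate holds for every merely continuous $f$ with $\mathcal M_f=C(\mathbb R^d)$.

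## 4. Applications to Neural Network Models

Say that a family $\mathcal D$ of continuous functions *has the classical order for $r$* if, for some $C$, each $g\in C^r(Q)$ is at distance at most $Cn^{-r/d}\|g\|_{C^r}$ from the linear combinations of $n$ members of $\mathcal D$, for all $n\ge1$. In this section $C$ may depend on $\mathcal D$.

The units in the models below are built from a function of one variable. For the second and third models we use this to remove the growth condition without loss in the exponent. Two lemmas deal with rough and with smooth activations.

**Lemma 14.** *Let $u:\mathbb R\to\mathbb R$ be locally $C^\alpha$ but not $C^\infty$. Suppose that, for each $a\in\mathbb R^d$ with nonzero components, there are functions $\phi_h$ tending to $a\cdot x$ uniformly on $Q$ as $h\to0^+$, such that $\mathcal D$ contains $u(t+h\phi_h(x))$, as a function on $Q$, for all $t\in\mathbb R$ and small $h$. Then $\mathcal D$ has the classical order for $0<r<d/2+\alpha$.*

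*Proof.* After a translation, there is an integer $s>\alpha$ such that $u$ does not have $s-1$ continuous derivatives on $(-1,1)$. Use the construction before Lemma 12 in one variable, with $M=s+1$ and $P=s-\alpha$.

As $\varepsilon\to0$, $\sup q_\varepsilon$ increases to $\sup|\Delta_h^Mu(x)|/\eta^s$. This is infinite, because a function whose $M$th modulus of smoothness is $O(h^s)$ has $s-1$ continuous derivatives [2, Chapter 6]. The numerator of $q_\varepsilon$ is bounded, so $\eta^\varepsilon\to0$, and hence $h^\varepsilon\to0$.

Take $\psi$ from Lemma 12(b), and put $U=\Delta_1^M\psi$. By (12), $U$ is bounded and $|\Delta_t^MU|\le K\min(|t|,1)^\alpha$. If $U$ were constant, then $\Delta_l^M\psi=l^M$ for all $l\in\mathbb N$, contrary to the bound $O(l^s)$ in (12). So $U$ is not a polynomial.

By Lemma 6(b) and (c), $U(x_1+\dots+x_d)$ is $(\alpha/d,0)$-admissible in the diagonal case. By Proposition 7 and Lemma 8, the functions $U(a\cdot x-b)$ with all $a_i\neq0$ have the classical order for $r<d/2+\alpha$. Each of them is the uniform limit on $Q$ of

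$$(\Delta_1^MF_\varepsilon)(\phi_{h^\varepsilon}(x)-b),$$

which is a linear combination of $M+1$ members of $\mathcal D$. ∎

The next lemma is a form of Mhaskar's argument [11]. Let $\Pi_q$ denote the polynomials of total degree at most $q$.

**Lemma 15.** *Let $\mathcal D\subseteq C(\mathbb R^d)$ be invariant under $x\mapsto\varepsilon x$ for $\varepsilon>0$. Consider the members of $\mathcal D$ that are $C^\infty$ near $0$. If their Taylor polynomials of degree $q$ at $0$ span $\Pi_q$ for every $q$, then $\mathcal D$ has the classical order for all $r>0$.*

*Proof.* Choose $f_\nu\in\mathcal D$ whose Taylor polynomials form a basis of $\Pi_q$. For $v\in\Pi_q$, the coordinates $c_\nu(\varepsilon)$ of $v(\cdot/\varepsilon)$ in this basis are $O(\varepsilon^{-q})$. Hence $\sum c_\nu(\varepsilon)f_\nu(\varepsilon x)=v(x)+O(\varepsilon)$ on $Q$. So $v$ is a limit of sums of $\dim\Pi_q\le(q+1)^d$ terms. Now apply Jackson's theorem. ∎

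**Example 1.** The ridge functions $\sigma(a\cdot x-b)$, for continuous $\sigma$, have dense span exactly when $\sigma$ is not a polynomial [7]. This is the case $f(x)=\sigma(x_1+\dots+x_d)$. Theorem 4 gives the classical order for $r<d/2+\alpha$, with a single constant for all nonpolynomial $\sigma\in\mathcal H(\alpha,N)$. In particular, for each $r<d/2+1$ one constant serves for every Lipschitz activation that is not affine. For the particular activation $\max(t,0)$, the same order is known in the range $r<d/2+3/2$, see [20].

**Example 2.** We return to sigma-pi networks. Let $d\ge2$. By [14, Theorem 10], for continuous $\sigma$ the functions $\sigma(\rho\prod(x_i-b_i))$ have dense span if and only if $\sigma$ is not a finite linear combination of

$$t^j\quad(j\ge0),\qquad t^j(\log|t|)^i\quad(j\ge1,\ 1\le i\le d-1).\tag{15}$$

**Theorem 16.** *Let $d\ge2$, and let $\sigma$ be locally $C^\alpha$ and not in the span of (15). Then the functions $\sigma(\rho\prod(x_i-b_i))$ have the classical order for $0<r<d/2+\alpha$.*

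*Proof.* Suppose that $\sigma$ is not $C^\infty$ on $\mathbb R\setminus\{0\}$. Apply Lemma 14 to one of the functions $u(t)=\sigma(\pm e^t)$, with

$$\phi_h(x)=h^{-1}\sum_i\log(1+ha_ix_i).$$

Otherwise $f(x)=\sigma(x_1\cdots x_d)$ is $C^\infty$ on $O=\{x:x_1\cdots x_d\ne0\}$. The functions $f(ax+b)$ with $a,b\in O$ belong to our family. If their Taylor polynomials span every $\Pi_q$, apply Lemma 15.

If they do not, there is a nontrivial finite relation $\sum_jc_ja^jD^jf(b)=0$ for all $a,b\in O$. So $D^jf=0$ on $O$ for some $j$, and hence $D^{K\mathbf 1}f=0$ on $O$ for some $K\ge1$. Multiplying by $(x_1\cdots x_d)^K$ gives Euler's equation

$$\prod_{l=0}^{K-1}\Big(t\frac d{dt}-l\Big)^d\sigma=0,\qquad t\ne0.$$

Thus on each half-line $\sigma$ is a finite combination of functions $t^l(\log|t|)^i$, and all its derivatives grow at most polynomially at infinity. Since $\sigma$ is locally $C^\alpha$, we have $f\in\mathcal H(\alpha,N)$ for some $N$. Also $\mathcal M_f=C(\mathbb R^d)$ by the criterion above. So Theorem 4 applies. Its proof uses only dilations with all $a_i\ne0$, and these give members of our family. ∎

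**Example 3.** For $k\in C[0,\infty)$, the radial functions $k(\rho|x-y|)$, $\rho>0$, $y\in\mathbb R^d$, have dense span if and only if $k$ is not an even polynomial [14, Theorem 12]. Only scalar dilations are available here. Rotation invariance prevents the behaviour seen in Proposition 9.

**Theorem 17.** *Suppose that $f(x)=k(|x|)$ is locally $C^\alpha$ on $\mathbb R^d$, and that $k$ is not an even polynomial. Then the functions $k(\rho|x-y|)$ have the classical order for $0<r<d/2+\alpha$.*

*Proof.* Suppose that $k$ is not $C^\infty$ on $(0,\infty)$. Apply Lemma 14 with $u(t)=k(e^t)$ and

$$y=-\frac a{h|a|^2},\qquad\phi_h(x)=\frac1h\log\frac{|x-y|}{|y|}=\frac1{2h}\log\big(1+2h\,a\cdot x+h^2|a|^2|x|^2\big).$$

Otherwise $f$ is $C^\infty$ away from $0$. If the Taylor polynomials of the functions $f(\rho x+b)$, $\rho>0$, $b\ne0$, span every $\Pi_q$, apply Lemma 15.

If they do not, separating the powers of $\rho$ in a linear relation gives a nonzero homogeneous polynomial $p$, of degree $l$ say, with $p(D)f=0$ away from $0$. Since $f$ is radial, $p(RD)^2f=0$ there for all $R\in O(d)$. Averaging over $R$ shows that the $l$th power of the Laplacian annihilates $f$ away from $0$.

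This is an Euler equation for $k$. So $k$ is a finite combination of products of powers and logarithms, and $f\in\mathcal H(\alpha,N)$ for some $N$. As $k$ is not an even polynomial, $f$ is not a polynomial. By Lemma 6, it is $(\alpha/d,N)$-admissible in the similarity case. For $A=\rho R$ we have $f(Ax-b)=k(\rho|x-A^{-1}b|)$, so Proposition 7 and Lemma 8 give the result. ∎

*Remark 3.* For $\alpha\le1$, the regularity hypothesis of Theorem 17 says only that $k$ is locally $\alpha$-Hölder on $[0,\infty)$. No decay, integrability or positive definiteness is required.
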